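\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[top=0.75in,bottom=0.75in,left=0.68in,right=0.68in,columnsep=0.22in]{geometry}
\usepackage{times,microtype}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,graphicx}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pre}{\mathcal{P}}
\newcommand{\KX}{K_{\mathcal{X}}}
\newcommand{\Nf}{N_{\mathrm{fail}}}

\title{\Large\bf Output-Sensitive Benders Bounds for Neural Network Verification\\ via Constraint Tightening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
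We give a short, self-contained proof of the output-sensitive iteration bound of Li et al.\ (2026) for hybrid Benders verification of neural networks. The original proof obtains short conflict certificates by projecting each reachable region onto a subspace and applying Helly's theorem there. We replace both steps with one observation: a minimal conflict stays minimal when one of its inequalities is tightened to an equation. Its functions are therefore linearly independent. This yields the theorem with its exact constants, for every admissible choice of certificates. For the cut generator that Li et al.\ specify, a second argument needs no geometry at all and improves the number of infeasible iterations from $\mathcal O(\KX LP^{\rho+1})$ to at most $\KX LP$. Here $\KX$ counts reachable activation patterns, $L$ is the depth, $P$ bounds the number of decision bits per layer, and $\rho$ bounds the conflict rank.
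\end{abstract}

\section{Introduction}

Robustness verification asks whether a neural network keeps its prediction on every input in a given perturbation set. The problem is computationally hard already for ReLU networks \citep{katz}. Once an activation pattern is fixed, however, the network is affine, and over a polyhedral input set the remaining problem is a linear program.

Benders decomposition exploits this split. A discrete master proposes a pattern, a continuous subproblem tests it, and each infeasible proposal produces a cut. \citet{franco} used this design to run the master on quantum hardware, which makes the number of master calls a central cost.

The main theoretical result of \citet[Theorem~2]{li} bounds the number of infeasible proposals in terms of the number $\KX$ of patterns that actually occur. Its proof has a counting part and a geometric part. The counting part is a pigeonhole argument over short certificates, which we keep. The substance is the geometric part, which shows that short certificates exist. It decomposes the input space orthogonally, projects the region and the halfspaces, invokes the theorem of \citet{helly}, and splits into cases according to whether the projected region belongs to the resulting subfamily. Our contributions are two-fold:
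\begin{itemize}
\item \textbf{The Full Theorem by Constraint Tightening:} We prove the iteration bound, including the existence of the certificates, without projections, Helly's theorem, Radon partitions, or LP duality (Theorem~\ref{thm:main}). The only geometric fact used is that an affine function which changes sign on a segment vanishes somewhere on it.
\item \textbf{A Rank-Free Bound by Direct Counting:} For Algorithm~1 of \citet{li}, every failure can be labelled by one reachable pattern and one bit position, and no label repeats (Theorem~\ref{thm:filter}). This replaces the exponent $\rho+1$ by $1$ in every input dimension.
\end{itemize}
Table~\ref{tab:summary} compares the arguments. Appendix~\ref{app:related} credits the classical ideas behind them, and Appendix~\ref{app:proofs} contains the complete proofs, which rely on no cited result.

\begin{table}[h]
\centering
\resizebox{\columnwidth}{!}{
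\begin{tabular}{llll}
\toprule
\textbf{Proof} & \textbf{Certificates} & \textbf{Geometry Used} & \textbf{Failures}\\
\midrule
\citet{li} & Any of size $\le\rho+1$ & Projection, Helly & $\mathcal O(\KX LP^{\rho+1})$\\
Theorem~\ref{thm:main} & Any of size $\le\rho+1$ & Zero on a segment & $\mathcal O(\KX LP^{\rho+1})$\\
Theorem~\ref{thm:filter} & Their Algorithm~1 & None & $\le\KX LP$\\
\bottomrule
\end{tabular}}
\caption{Scope and ingredients of the iteration bounds.}
\label{tab:summary}
\end{table}

\section{Verification Formulation for Piecewise Networks}

We work in the setting of \citet[Section~3.2]{li}. The input set $\X\subseteq\mathbb R^{n_0}$ is non-empty and convex. The network computes $\mathbf z^l=\mathbf W^l\mathbf a^{l-1}+\mathbf b^l$ and $\mathbf a^l=\sigma^l(\mathbf z^l)$ for $l=1,\dots,L$, starting from $\mathbf a^0=\x$. Each neuron's activation is affine, possibly constant, on each of finitely many segments. At a breakpoint, either adjacent segment may be selected.

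\subsection{Activation Patterns and Contexts}

A decision bit belongs to a neuron and a breakpoint $v$ between two of its segments. The value $1$ asserts $z\ge v$ for the pre-activation $z$, and the value $0$ asserts $z\le v$. Thus a ReLU has one bit, and any consistent assignment to a neuron's bits selects one segment. Other encodings are addressed in Remark~\ref{rem:encoding}. A \emph{pattern} $\w=(\w^1,\dots,\w^L)$ lists the bits layer by layer, and its first $t$ blocks form its \emph{prefix} of depth $t$.

\begin{definition}[Regions and Reachable Prefixes]\label{def:regions}
A prefix $p$ is reachable if its region $R_p$, defined recursively as follows, is non-empty. The empty prefix has region $\X$, and extensions of an unreachable prefix have empty regions. Let $p$ be reachable and of depth $l-1$. Substituting the affine pieces selected by $p$ makes $\mathbf z^l$ affine in $\x$. For each of the $q_p^l$ bits of layer $l$ in this context, write its pre-activation minus its breakpoint as
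\[
h_{p,j}(\x)=\bm\alpha_{p,j}^\top\x+\gamma_{p,j},\qquad j=1,\dots,q_p^l .
\]
For $b\in\{0,1\}$ and $s\in\{0,1\}^{q_p^l}$, put
\begin{equation}\label{eq:region}
\begin{aligned}
H_{p,j}^{b}&\triangleq\{\x\mid(2b-1)\,h_{p,j}(\x)\ge0\},\\
R_{(p,s)}&\triangleq R_p\cap\textstyle\bigcap_{j}H_{p,j}^{s_j}.
\end{aligned}
\end{equation}
Let $\Pre_t$ be the set of reachable prefixes of depth $t$, and let $\KX\triangleq|\Pre_L|$.
\end{definition}

Each region is the intersection of $\X$ with halfspaces, so it is convex. Since $H_{p,j}^0$ and $H_{p,j}^1$ cover the input space, any $\x\in R_p$ extends $p$ to a reachable pattern: give each further bit a value that $\x$ satisfies. Distinct prefixes of the same depth have distinct extensions, so
\begin{equation}\label{eq:prefix}
|\Pre_t|\le\KX\qquad(0\le t\le L).
\end{equation}

\begin{definition}[Contextual Conflict Rank]
For $p\in\Pre_{l-1}$, let $V_p$ be the direction space of the affine hull of $R_p$. The rank $\rho_p^l\le n_0$ is the dimension of the span of the linear forms $\mathbf v\mapsto\bm\alpha_{p,j}^\top\mathbf v$ on $V_p$.
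\end{definition}

\citet{li} describe the same number as the rank of the orthogonal projections of the $\bm\alpha_{p,j}$ onto $V_p$, which are the vectors representing these forms.

\subsection{Hybrid Benders Verifier}

\paragraph{Failures and Certificates.}
A \emph{failure} is a proposal $\w\notin\Pre_L$, and $\Nf$ is the number of failures in a run. Let $l$ be the least depth at which the prefix of $\w$ is unreachable. Then $l\ge1$, and the \emph{parent} $p\triangleq(\w^1,\dots,\w^{l-1})$ is reachable. With $s\triangleq\w^l$, a \emph{certificate} is a set $S\subseteq\{1,\dots,q_p^l\}$ such that
\begin{equation}\label{eq:certificate}
R_p\cap\textstyle\bigcap_{j\in S}H_{p,j}^{s_j}=\varnothing .
\end{equation}
The full index set is a certificate, and the empty set is not.

\paragraph{Guarded Cuts.}
After each failure, the verifier chooses a certificate $S$ and requires every later proposal $\widetilde\w$ to satisfy
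\begin{equation}\label{eq:cut}
D_p(\widetilde\w)+\sum_{j\in S}|\widetilde w^l_j-s_j|\ge1,
\end{equation}
where $D_p$ counts the bits that disagree with $p$. This is the context-guarded cut of \citet{li}, rearranged. It rejects exactly the patterns that extend $p$ and agree with $s$ on $S$. By~\eqref{eq:certificate}, none of them is reachable.

\section{Combinatorial Complexity via Constraint Tightening}

\subsection{Arbitrary Short Certificates}

\paragraph{From Inequalities to Equations.}
Call a finite system of constraints \emph{irreducible on} $R$ if it has no solution in $R$, but has one whenever any single constraint is removed. In an irreducible system of \emph{equations}, no equation can be a linear combination of the others. The next lemma transfers this fact to inequalities.

\begin{lemma}[Constraint Tightening]\label{lem:tight}
Let $R$ be convex and let $f_j$, $j\in S$, be affine. If the system $\{f_j\ge0\}_{j\in S}$ is irreducible on $R$, then so is $\{f_j=0\}_{j\in S}$. In particular, the $f_j$ are linearly independent as functions on $R$.
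\end{lemma}

\begin{proof}[Proof Sketch]
To tighten constraint $k$, slide a point that violates only constraint $j$ toward a point that violates only constraint $k$, and stop when $f_k=0$. Appendix~\ref{app:main} gives the full proof.
\end{proof}

\paragraph{Main Complexity Bound.}
On $R_p$, the functions $h_{p,j}$ span a space of dimension at most $\rho_p^l+1$, so Lemma~\ref{lem:tight} limits the size of a minimal certificate. Part~(ii) below is Theorem~2 of \citet{li}. Part~(i) recovers their Lemma~4, which ensures that a verifier of the required kind exists.

\begin{theorem}[Output-Sensitive Iteration Bound]\label{thm:main}
Let $\X$ be non-empty and convex.
\begin{enumerate}
\item[(i)] Every failure with parent $p\in\Pre_{l-1}$ has a certificate of size at most $\rho_p^l+1$. Indeed, every inclusion-minimal certificate has at most this size.
\item[(ii)] Every verifier that chooses certificates of at most this size, by any rule, and retains the cuts~\eqref{eq:cut} satisfies
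\begin{equation}\label{eq:main}
\begin{aligned}
\Nf&\le\sum_{l=1}^L\sum_{p\in\Pre_{l-1}}\sum_{r=1}^{\rho_p^l+1}2^r\binom{q_p^l}{r}\\
&\le\KX\sum_{l=1}^L\max_{p\in\Pre_{l-1}}\sum_{r=1}^{\rho_p^l+1}2^r\binom{q_p^l}{r}.
\end{aligned}
\end{equation}
In particular, if $q_p^l\le P$ and $\rho_p^l\le\rho$ throughout, then
\begin{equation}\label{eq:uniform}
\begin{aligned}
\Nf&\le\KX L\sum_{r=1}^{\rho+1}2^r\binom Pr\\
&=\mathcal O(\KX LP^{\rho+1}).
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Other Encodings]\label{rem:encoding}
Part~(i), like the lemma it replaces, concerns bits that represent halfspaces. The proof of~(ii) uses only~\eqref{eq:prefix} and~\eqref{eq:cut}. It therefore applies unchanged to one-hot or logarithmic encodings whenever the verifier supplies certificates of the stated size.
\end{remark}

\subsection{Certificates from Ordered Deletion}

Algorithm~1 of \citet{li} chooses its certificate by \emph{ordered deletion}. It starts from $S=\{1,\dots,q_p^l\}$ and, for $j=1,\dots,q_p^l$ in turn, deletes $j$ if $S\setminus\{j\}$ is still a certificate. The result is inclusion-minimal, so Theorem~\ref{thm:main} applies. For this rule, however, the size of the certificate need not be estimated. The first index that survives deletion marks a bit at which the proposal departs from a reachable pattern, and it suffices to count these departures (Appendix~\ref{app:filter}).

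\begin{theorem}[Rank-Free Iteration Bound]\label{thm:filter}
A verifier that uses ordered deletion and retains the cuts~\eqref{eq:cut} satisfies
\begin{equation}\label{eq:filter}
\Nf\le\KX\sum_{l=1}^L\max_{p\in\Pre_{l-1}}q_p^l .
\end{equation}
In particular, $\Nf\le\KX LP$ if $q_p^l\le P$ throughout.
\end{theorem}

Suppose also that each reachable pattern is excluded after it has been evaluated, as in Algorithm~2 of \citet{li}. Then a network with $B$ decision bits in total is verified after at most $(B+1)\KX$ proposals, whatever its input dimension. The bound remains output-sensitive, since $\KX$ itself can be exponential in $B$.

\begin{remark}[Sharpness of Both Bounds]
Let $\X=[0,1]^d$, and take one hidden layer of $q>d$ ReLUs with pre-activations of the form $1+x_i$, using every coordinate $i$. Then $\rho=d$, and only the all-ones pattern is reachable, so $\KX=1$. The master may propose each vector with exactly $d+1$ zeros, and the verifier may answer with its zero set. No such cut rejects another such vector, so $\binom q{\rho+1}$ failures occur. Hence the exponent in Theorem~\ref{thm:main} cannot be lowered for arbitrary short certificates. Ordered deletion returns singletons here, and exhausting the master takes exactly $q$ failures, which attains~\eqref{eq:filter}.
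\end{remark}

\section{Conclusion}

The output-sensitive Benders bound follows from the linear independence of minimal conflicts, and that independence follows from moving points along segments. When certificates come from ordered deletion, even this step is unnecessary, and the verifier fails at most once per reachable pattern and decision bit.

\appendix

\section{Related Work}\label{app:related}

\subsection{Irreducible Systems and Convex Geometry}
The rank structure of irreducible systems of linear inequalities is classical \citep{fan,vanloon,gleeson} and is usually derived from a theorem of the alternative. We do not claim Lemma~\ref{lem:tight} as a new fact of convex geometry, and the ingredients of its proof also have precedents. Choosing one witness per omitted constraint is the first step in the proof of Helly's theorem by \citet{radon}. Cutting segments with a hyperplane occurs in the inductive proof by \citet{helly}, where a separation theorem must first supply the hyperplane. The same step underlies the lopsided sets of \citet{lawrence}, and \citet{bandelt} isolate it as sign convexity.

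In the present setting each constraint supplies its own hyperplane, so no separation is needed. The conclusion concerns functions on $R_p$, so the contextual rank enters without any change of ambient space.

\subsection{Conflict Cuts and Cell Enumeration}
Cuts built from minimal infeasible subsystems are the combinatorial Benders cuts of \citet{codato}, and ordered deletion is the deletion filter of \citet{chinneck}. Learned conflicts are also used in branch-and-bound verifiers \citep{elsaleh}. The guarded cuts, inequality~\eqref{eq:prefix}, and the count in Theorem~\ref{thm:main}(ii) are due to \citet{li}, whose proof is the only earlier one we know.

Charging the dead ends of a tree of sign vectors to its feasible leaves is familiar from incremental cell enumeration \citep{rada}. Theorem~\ref{thm:filter} shows that the deletion filter enforces the same accounting even though the master proposes patterns in an arbitrary order.

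\section{Proofs for Benders Complexity}\label{app:proofs}

\subsection{Tightening and the Main Bound}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
We tighten one inequality at a time. Consider an irreducible system of affine equations and inequalities in which constraint $k$ is still $f_k\ge0$. For each $j$, choose a \emph{witness} $\x_j\in R$ that satisfies every constraint except the $j$th. For $j\ne k$ we have
\[
f_k(\x_k)<0\le f_k(\x_j),
\]
so $f_k$ vanishes at some point of the segment $[\x_k,\x_j]\subseteq R$. This point satisfies all constraints other than $j$ and $k$, because both endpoints do. Take it as the new $\x_j$, and keep $\x_k$. These points are witnesses for the system with $f_k=0$ in place of $f_k\ge0$. That system still has no solution in $R$, so it is irreducible.

Once every constraint is an equation, the witnesses satisfy $f_i(\x_j)=0$ for $i\ne j$ and $f_j(\x_j)\ne0$. Evaluating a relation $\sum_i c_if_i=0$ at $\x_j$ gives $c_j=0$.
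\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $S$ be an inclusion-minimal certificate. By Lemma~\ref{lem:tight}, the functions $(2s_j-1)h_{p,j}$, $j\in S$, are linearly independent on $R_p$. Fix $\bar\x\in R_p$. For $\x\in R_p$ we have $\x-\bar\x\in V_p$ and
\[
h_{p,j}(\x)=h_{p,j}(\bar\x)+\bm\alpha_{p,j}^\top(\x-\bar\x).
\]
The constant terms span at most one dimension and the remaining terms at most $\rho_p^l$. Hence $|S|\le\rho_p^l+1$.

(ii) Label each failure by $(p,S,s|_S)$. Its cut rejects every proposal that could receive the same label, so no label repeats. A parent $p\in\Pre_{l-1}$ admits at most $2^r\binom{q_p^l}r$ labels with $|S|=r$, where $1\le r\le\rho_p^l+1$. Summing gives the first line of~\eqref{eq:main}, and~\eqref{eq:prefix} gives the second. Substituting the uniform bounds and using $\binom Pr\le P^r/r!$ gives~\eqref{eq:uniform}.
\end{proof}

\subsection{The Rank-Free Bound}\label{app:filter}

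This proof is independent of Appendix~\ref{app:main} and does not use convexity.

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Consider a failure with parent $p\in\Pre_{l-1}$, block $s$, and certificate $S$. Put $q=q_p^l$ and $j=\min S$. When $j$ was tested, the working set was $\{j,\dots,q\}$. Since $j$ was kept, some $\x\in R_p$ lies in $H_{p,i}^{s_i}$ for all $i>j$. By~\eqref{eq:certificate}, it does not lie in $H_{p,j}^{s_j}$. Keep $p$ and $s_{j+1},\dots,s_q$, and give every other bit, layer by layer, a value that $\x$ satisfies. This produces a reachable pattern $\mathbf u$ that extends $p$ and has
\[
u^l_j=1-s_j,\qquad u^l_i=s_i\quad(i>j).
\]
Label the failure by $(\mathbf u,l,j)$. The label determines $p$ and $s_j,\dots,s_q$. As $S\subseteq\{j,\dots,q\}$, a later failure with the same label would violate the cut just added. So no label repeats, and the number of possible labels is at most the right side of~\eqref{eq:filter}.
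\end{proof}

\end{document}
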